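\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\pr}{\mathbb P}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Yh}{\widehat{\mathsf Y}}
\newcommand{\x}{\bm x}
\newcommand{\bl}{\bm l}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\SG}{\mathsf{SG}}

\title{The Sample Complexity of Kriging and\\ Bayesian Optimization in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
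\maketitle

\begin{abstract}
Convergence rates for Gaussian process metamodels fix the dimension $d$ and let the sample size
$n$ grow, so they say little when $d$ is in the thousands. We determine what $n$ samples can
achieve, uniformly in $n$ and $d$, for a class of tensor product kernels that includes stationary
tensor Markov kernels and Gaussian kernels. The answer depends on $n$ only through the level of
the largest sparse grid with at most $n$ points. Up to constant factors, this level is the size
of the largest region on which any design can predict. It also determines, to second order, the
best response that any optimization algorithm can find. In particular, for a fixed component
kernel, reaching a fraction $\gamma\in(0,1)$ of the expected maximum takes
$\exp\{\Theta((d\log d)^{\gamma^2})\}$ samples. The lower bound holds for all adaptive
algorithms, even with exact observations of arbitrary linear functionals. The upper bound is
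attained from noisy outputs, without adaptation, by stochastic kriging on one shrunken sparse
grid. Random and Latin hypercube designs of the whole space need exponentially many samples.

\medskip\noindent\emph{Key words:} stochastic kriging; simulation optimization; Gaussian process;
tensor Markov kernel; sparse grid; curse of dimensionality; lower bound
\end{abstract}

\section{Introduction}

A simulation metamodel replaces an expensive simulation model by a statistical model of its
response surface. It serves two purposes: to predict the response where no simulation has been
run, and to find a decision with a high response. Stochastic kriging (Ankenman et al.\ 2010)
supports both by treating the surface as a sample path of a Gaussian process (GP). When there are
many design variables, the basic question is how much a given number of runs can accomplish.

Ding and Zhang (2020) combine tensor Markov (TM) kernels with truncated sparse grid (TSG)
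designs. For deterministic simulation in $d$ dimensions, they bound the mean squared error (MSE)
with $n$ design points by $\mathcal O(n^{-1}(\log n)^{2(d-1)})$. They close by asking for lower
bounds, and by suggesting that kriging on a sparse grid may ease the curse of dimensionality in
simulation optimization, all the more so if the samples are chosen adaptively.

Rates of this kind cannot settle those questions in high dimensions. Their constants depend on
$d$, and the expression $n^{-1}(\log n)^{2(d-1)}$ increases until $n=e^{2(d-1)}$. The largest
experiment of Ding and Zhang has $d=16675$ and $n\le30000$. A theory for such problems must hold
for all pairs $(n,d)$. It must also allow for a user who, unable to learn the whole surface,
concentrates on a part of it and moves that part as the data come in.

In the present paper, we develop such a theory. Let $\tau(n)$ be the level of the largest sparse
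grid that has at most $n$ points. This number is introduced to describe one particular design. We
show that it measures the power of \emph{every} design and \emph{every} sampling algorithm.

\subsection{Main Contributions}

To fix ideas, consider the TM kernel $\exp(-\sum_j|x_j-x_j'|)$ on $[0,1]^d$, which is the kernel
in the experiments of Ding and Zhang, and suppose that $3\le\tau(n)\le d$.

First, we determine how large a region can be predicted. For any $n$ linear observations, the set
on which kriging removes half of the prior variance has no more volume than a cube of side
$C\tau(n)/d$. A sparse grid predicts throughout a cube of side $c\tau(n)/d$, with an MSE that is
exponentially small in $\tau(n)$. Here $c$ and $C$ are absolute constants
(Theorems~\ref{thm:volume} and~\ref{thm:sg}).

Second, and foremost, we determine the best expected response $V_n$ that an adaptive algorithm
can find with $n$ samples. It satisfies
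\[
\frac{V_n^2}{2d}=\log\tau(n)+\log\log\tau(n)+\mathcal O(1),
\]
uniformly in $n$ and $d$ (Theorem~\ref{thm:main}). The error term is small enough to invert the
formula. The number $n_\gamma$ of samples needed to reach a fraction $\gamma$ of the expected
maximum satisfies
\[
\log n_\gamma\asymp(d\log d)^{\gamma^2}.
\]
Thus no polynomial budget secures a fixed fraction of the optimum, while a subexponential budget
secures any fraction below one. The last formula is the same for the Gaussian kernel.

Third, we show that adaptation is worth at most a polynomial factor as long as the budget is too
small to learn the whole surface. Stochastic kriging on a fixed sparse grid with $n^C$ noisy runs
does at least as well as any adaptive algorithm with $n$ exact observations.

Last, the proofs provide two tools that may be useful elsewhere. One is a moment inequality for
the variance explained by an arbitrary design. The other turns a volume bound that holds for
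every fixed design into a bound on every adaptive search.

\subsection{Related Work}

For fixed $d$, sharp orders for approximating tensor product fields are due to Ritter et al.\
(1995). Sparse grids go back to Smolyak (1963); Wasilkowski and Wo\'zniakowski (1995) give cost
bounds that are explicit in $d$, and Plumlee (2014) applies them to kriging.
Theorem~\ref{thm:sg} is an estimate of this familiar type. Lifshits and Tulyakova (2006) show
that approximating a tensor product field on the whole domain requires exponentially many terms.
Such bounds use the eigenvalues of the kernel under a given measure, whereas
Theorem~\ref{thm:volume} must hold for all regions at once. Its closest relative known to us is
an inequality of De Palma (2018) for coherent states in quantum optics. We take the tensorization
step from King (2003).

The average-case complexity of global optimization is discussed by Wasilkowski (1992). Guarantees
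for GP-based optimization, such as those of Srinivas et al.\ (2010) and, on sparse grids, Ding et
al.\ (2021), concern large $n$ with $d$ fixed. In that regime adaptation is very valuable: Grill
et al.\ (2018) maximize a Brownian motion to accuracy $\epsilon$ with
$\mathcal O(\log^2(1/\epsilon))$ evaluations. In high dimensions, practitioners confine the search
to a small region (Eriksson et al.\ 2019, Wu et al.\ 2023) or let the length scale grow with $d$
(Hvarfner et al.\ 2024). Our results show that the first practice is optimal up to a polynomial
factor in the budget, and that without the second a polynomial budget obtains a vanishing
fraction of the optimum.

Limits on the optimization of random functions are also studied for spin glasses. Huang and
Sellke (2022) treat a restricted class of algorithms that see the whole function. Addario-Berry
and Maillard (2020) treat query algorithms on a tree, where an unvisited subtree carries fresh
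randomness. Our argument for adaptive algorithms uses a quantitative form of that idea. To our
knowledge, the order of $\log n_\gamma$ was not known for any of the kernels considered here.

\smallskip
Section~\ref{sec:model} describes the kernels and the sampling model, and
Section~\ref{sec:grids} defines the level of a budget. Sections~\ref{sec:pred} and~\ref{sec:opt}
treat prediction and optimization, respectively. Section~\ref{sec:end} discusses limitations.
Proofs are deferred to the e-companion.

\section{Stochastic Kriging and Sequential Sampling}\label{sec:model}

Let $d\ge2$. The response surface is a continuous zero mean GP $\Y$ on $[0,1]^d$ with kernel
$k(\x,\x')=\prod_{j=1}^dk_j(x_j,x_j')$. A simulation run at $\x$ returns $\Y(\x)$ plus independent
Gaussian noise with mean zero and known variance $\sigma^2(\x)$. We allow any variance function
with $0\le\sigma^2(\x)\le d$. The stochastic kriging predictor $\Yh(\x)$ is the conditional mean
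of $\Y(\x)$ given the data, and $\MSE[\Yh(\x)]$ is the conditional variance.

\subsection{Tensor Product Kernels}

\begin{assumption}\label{as:k}
There are $\alpha\in(0,2]$, $c_0\in(0,1]$, and $\theta\ge1/d$ such that each $k_j$ is nonnegative
and
\[
c_0\theta|s-t|^\alpha\le1-k_j(s,t)\le\theta|s-t|^\alpha,\qquad s,t\in[0,1].
\]
\end{assumption}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless
stated otherwise, \emph{they depend only on $\alpha$ and $c_0$}, as do the constants implied by
$\asymp$ and $\mathcal O$. The kernels $k_j$ and the parameter $\theta$ may vary with $d$.

\begin{example}[Power Exponential and Mat\'ern Kernels]
The kernel $k_j(s,t)=\exp(-\theta|s-t|^\alpha)$ with $1/d\le\theta\le\bar\theta$ satisfies
Assumption~\ref{as:k} with $c_0=1/(1+\bar\theta)$. It gives the stationary TM kernel for
$\alpha=1$ and the Gaussian kernel for $\alpha=2$. Products of Mat\'ern$(\nu)$ kernels with
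$\nu\ne1$ are covered with $\alpha=2\min(\nu,1)$.
\end{example}

\begin{example}[General TM Kernels]
A TM kernel has components $p_j(s\wedge t)q_j(s\vee t)$. The corresponding correlation is
$\exp(-|g_j(s)-g_j(t)|)$, where $g_j=\frac12\log(p_j/q_j)$. If the derivatives $g_j'$ lie between
two positive constants, the standardized process is covered with $\alpha=1$.
\end{example}

Put $\Delta(\x,\x')=\theta\sum_j|x_j-x_j'|^\alpha$. Then $\sqrt\Delta$ is a metric, and
Assumption~\ref{as:k} implies that
\begin{equation}\label{eq:basic}
k(\x,\x)=1,\qquad\theta\le1/c_0,\qquad
1-\Delta(\x,\x')\le k(\x,\x')\le e^{-c_0\Delta(\x,\x')}.
\end{equation}

\begin{definition}[Size of a Region]
The \emph{size} of a set $S\subseteq[0,1]^d$ with volume $|S|$ is $a(S)=\theta d\,|S|^{\alpha/d}$.
\end{definition}

All cubes below are closed, axis-parallel, and contained in $[0,1]^d$. A cube of side $w$ has
size $\theta dw^\alpha$, which is the largest value of $\Delta$ on it. The design space has size
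$\theta d$.

\subsection{Sampling Algorithms}

We prove the lower bounds in a model that is more generous than simulation. A \emph{linear
observation} is the exact value at $\Y$ of a continuous linear functional on $C([0,1]^d)$, or on
$C^q([0,1]^d)$ if the paths of $\Y$ lie in that space. Function values, averages, and partial
derivatives of smooth paths are examples. An \emph{algorithm with budget $n$} takes $n$ linear
observations and returns a point $\widehat\x$. Each choice may depend measurably on the earlier
observations and on independent randomness. Define
\[
V_n=\sup\E[\Y(\widehat\x)],\qquad M=\E\Bigl[\max_{\x\in[0,1]^d}\Y(\x)\Bigr],
\]
where the supremum is over all such algorithms. An algorithm can add noise to its own
observations, so $V_n$ also bounds every procedure that uses $n$ noisy runs.

\section{Sparse Grids and the Level of a Budget}\label{sec:grids}

Let $\mathcal X_l=\{i2^{-l}:1\le i<2^l\}$. The classical sparse grid (SG) of level $\tau\ge1$ is
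the union of the lattices $\mathcal X_{l_1}\times\dots\times\mathcal X_{l_d}$ with $l_j\ge1$ and
$\sum_jl_j\le\tau+d-1$. Its cardinality is
\[
N_\tau=\sum_{i=0}^{\tau-1}2^i\binom{i+d-1}{d-1};
\]
see Bungartz and Griebel (2004, Lemma~3.6). In particular, $N_1=1$ and $N_2=2d+1$. A TSG consists
of a classical SG and some points of the next level. We place a grid \emph{in a cube} by
translating and scaling it.

\begin{definition}[Level of a Budget]
The \emph{level} of $n\ge1$ is $\tau(n)=\max\{\tau:N_\tau\le n\}$.
\end{definition}

The next lemma says that multiplying the level by a constant corresponds to raising the budget to
a constant power. Let $L(t)=t\log(2+d/t)$, an increasing function of $t>0$.

\begin{lemma}\label{lem:level}
(i) We have $\log n\le CL(\tau(n))$ for $n\ge1$, and $\log n\ge cL(\tau(n))$ for $n\ge2d+1$.
(ii) For each $A\ge1$ there is an integer $A'$, depending only on $A$, such that
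$\tau(n^A)\le A'\tau(n)$ and $\tau(n^{A'})\ge A\tau(n)$ for all $n\ge2d+1$.
\end{lemma}

\section{Sample Efficiency of Prediction}\label{sec:pred}

We first bound the region on which a design can be informative. Neither the design nor the shape
of the region is restricted.

\begin{theorem}\label{thm:volume}
Suppose that Assumption~\ref{as:k} holds. Let $\Yh$ be the kriging predictor based on any $n\ge1$
linear observations, and let $v(\x)=1-\MSE[\Yh(\x)]$. Then, for all $r\ge16$,
\begin{equation}\label{eq:moment}
\int_{[0,1]^d}v(\x)^r\,d\x\le\Bigl(\frac C{\theta r}\Bigr)^{d/\alpha}n^{2r/\log_2r}.
\end{equation}
Consequently, for all $\eta\in(0,1]$,
\begin{equation}\label{eq:volume}
a\bigl(\{\x:v(\x)\ge\eta\}\bigr)\le C\bigl(\tau(n)+\log(1/\eta)\bigr).
\end{equation}
\end{theorem}

The factor $\log_2r$ in \eqref{eq:moment} is what produces the level. Without it, the bound
\eqref{eq:volume} would have $\log n$ in place of $\tau(n)$, which is too large by a factor of
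order $\log d$ when $n$ is polynomial in $d$. Sparse grids show that $\tau(n)$ is the right order.

\begin{theorem}\label{thm:sg}
Suppose that Assumption~\ref{as:k} holds. There is a constant $c_1\in(0,1]$ with the following
property. Let $\tau\ge2$, let $Q$ be a cube with $a(Q)\le c_1\tau$, and let the design contain the
SG of level $\tau$ in $Q$. Suppose that the simulation has no noise, or that at least $N_\tau^8$
replications are taken at each design point. Then
\[
\sup_{\x\in Q}\MSE[\Yh(\x)]\le2^{1-\alpha\tau/4}.
\]
\end{theorem}

By Lemma~\ref{lem:level}, the replications cost only a constant factor in the level. We have not
tried to reduce the exponent $8$.

The two theorems describe a transition. With a budget of level $\tau$, the MSE can be made
exponentially small in $\tau$ on a region of size $c\tau$. On any region of size greater than
$C\tau$, there are points where the MSE exceeds $1-e^{-\tau}$. In particular, when
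$\theta d\ge C$, the least $n$ that gives an MSE of at most $1/2$ everywhere satisfies
$\log n\asymp\theta d\log(2+1/\theta)$.

\section{Sample Efficiency of Optimization}\label{sec:opt}

\subsection{The Optimal Value}

Consider the following nonadaptive procedure, and denote by $V_n^{\SG}$ the expected response at
the point that it returns.

\begin{algo}[Kriging on a Shrunken Sparse Grid]\label{alg:sg}
The input is a budget of $n$ runs.
\begin{enumerate}\itemsep0pt
\item Let $t$ be the largest level with $N_t^9\le n$, and let $Q$ be a cube of size
$\min(c_1t,\theta d)$.
\item Take $N_t^8$ replications at each point of the SG of level $t$ in $Q$.
\item Return a maximizer over $Q$ of the stochastic kriging predictor.
\end{enumerate}
\end{algo}

This differs in two ways from the procedure suggested by Ding and Zhang (2020). The grid is
shrunk to match the budget, and the returned point need not be a design point. The second change
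is indispensable, because the expected maximum of $\Y$ over $n$ fixed points is at most
$\sqrt{2\log n}$.

To state the main result, define the nondecreasing function
\[
\Psi(b)=\sqrt{\frac{2d}\alpha\log(b\log b)}\quad\text{for }b\ge2,\qquad
\Psi(b)=0\quad\text{for }b<2.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:k} holds. Let $n\ge1$ and $b=\min(\tau(n),\theta d)$. Then
\[
\Psi(cb)\le V_n^{\SG}\le V_n\le\Psi(Cb)
\qquad\text{and}\qquad
\Psi(c\theta d)\le M\le\Psi(C\theta d).
\]
In particular, if $b\ge2$, then
$\alpha V_n^2/(2d)=\log b+\log\log b+\mathcal O(1)$, and the same holds for $V_n^{\SG}$.
\end{theorem}

The lower bound has a simple explanation. A cube of size $b$ contains about $b^{d/\alpha}$ cubes
of size one, on which the surface behaves roughly independently. This number can be vastly larger
than $n$, yet the sparse grid predicts the response in all of these cubes. The term $\log\log b$
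arises because high peaks are narrow, as in the theory of Pickands (1969).

The upper bound is less expected. An adaptive algorithm can learn one cube, move to its best
point, and repeat the process many times. Theorem~\ref{thm:volume} limits the volume that it
learns, but the learned region is selected from the data and might be unusually high. The proof
rules this out by following each small cube while the variance explained in it grows. The
algorithm must spend part of its limited volume on a cube \emph{before} it sees the next
increment of the predictor there.

\begin{remark}\label{rem:prob}
The upper bound also holds with high probability. For any algorithm with budget $n$, the final
predictor stays below $\Psi(C\tau(n))$ on the whole design space with probability at least
$1-e^{-d}$. The same is then true of every response that the algorithm has evaluated exactly.
\end{remark}

\subsection{Sample Complexity and the Value of Adaptation}

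\begin{corollary}\label{cor:gamma}
Suppose that Assumption~\ref{as:k} holds with $\alpha$, $c_0$, and $\theta$ fixed. Let
$\gamma\in(0,1)$ and $n_\gamma=\min\{n:V_n\ge\gamma M\}$. Then, as $d\to\infty$,
\[
\log n_\gamma\asymp(d\log d)^{\gamma^2},
\]
with constants that depend on $\alpha$, $c_0$, $\theta$, and $\gamma$. The same is true with
$V_n^{\SG}$ in place of $V_n$.
\end{corollary}

For example, half of the optimum takes $\exp\{\Theta((d\log d)^{1/4})\}$ samples. The order of
$\log n_\gamma$ is not affected by the smoothness of the kernel, by simulation noise, or by access
to derivatives. A polynomial budget $n=d^K$ has level $\mathcal O(K)$ for large $d$, so
Theorem~\ref{thm:main} gives $V_n/M\to0$ whenever $\theta d\to\infty$.

\begin{corollary}\label{cor:adapt}
Suppose that Assumption~\ref{as:k} holds. There are constants $c$ and $C$ such that
$V^{\SG}_{n^C}\ge V_n$ whenever $n\ge2d+1$ and $\tau(n)\le c\theta d$.
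\end{corollary}

No loss in value appears in this comparison. By Theorem~\ref{thm:sg}, the condition
$\tau(n)\le c\theta d$ excludes only budgets that are within a constant power of predicting the
whole surface.

\subsection{Small Budgets and Space-Filling Designs}

The lower bound in Theorem~\ref{thm:main} is trivial when the level is bounded by a small
constant. For deterministic simulation, TSGs give the right order in that range.

\begin{proposition}\label{prop:small}
Suppose that Assumption~\ref{as:k} holds. Then $V_n\le\sqrt n$ for all $n$. If there is no noise
and $1/\theta\le n-1\le d$, then maximizing the kriging predictor of a suitable TSG with $n$
points gives an expected response of at least $c\sqrt n$.
\end{proposition}

For $\theta=1$, we therefore know the order of $V_n$ for every $n\ge2$. It is $\sqrt n$ for
$n\le d$ and $\sqrt{d\log(1+\min(\tau(n),d))}$ for $n>d$. Spreading the design over the whole
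space performs much worse.

\begin{proposition}\label{prop:lhd}
Suppose that Assumption~\ref{as:k} holds and $2\le n\le e^{c\theta d}$. Let the design consist of
$n$ independent uniform points, or of a random Latin hypercube sample, in $[0,1]^d$. Then every
point $\widehat\x$ selected from the outputs satisfies $\E[\Y(\widehat\x)]\le C\sqrt{\log n}$.
\end{proposition}

For fixed $\theta$, these designs obtain a vanishing fraction of $M$ even with $e^{cd}$ points.

\section{Concluding Remarks}\label{sec:end}

We have shown that the level of a sparse grid measures what a sampling budget can accomplish in
high dimensions. It gives the size of the largest region that can be predicted, and no algorithm
finds a better response than the maximum over a cube of comparable size. The curse of
dimensionality for optimization is thus superpolynomial but subexponential.

Three limitations suggest further work. First, our results count samples. The last step of
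Algorithm~\ref{alg:sg} maximizes a known function of $d$ variables, and we do not claim that this
can be done quickly. Second, the level is determined up to a constant factor, and so the budget
is determined up to a constant power. The constants are not tuned for practical use, and we do
not claim that sparse grids have the best ones. Third, the results are averages over the prior,
with all coordinates of comparable importance. A particular surface may be much easier, and
adaptation may be worth more when the length scales differ widely.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Addario-Berry L, Maillard P (2020) The algorithmic hardness threshold for continuous random
energy models. \emph{Math. Stat. Learn.} 2:77--101.
\item Ankenman B, Nelson BL, Staum J (2010) Stochastic kriging for simulation metamodeling.
\emph{Oper. Res.} 58:371--382.
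\item Boucheron S, Lugosi G, Massart P (2013) \emph{Concentration Inequalities} (Oxford
University Press).
\item Bungartz HJ, Griebel M (2004) Sparse grids. \emph{Acta Numer.} 13:147--269.
\item De Palma G (2018) The Wehrl entropy has Gaussian optimizers. \emph{Lett. Math. Phys.}
108:97--116.
\item Ding L, Tuo R, Zhang X (2021) High-dimensional simulation optimization via Brownian fields
and sparse grids. arXiv:2107.08595.
\item Ding L, Zhang X (2020) Sample and computationally efficient stochastic kriging in high
dimensions. arXiv:2010.06802.
\item Eriksson D, Pearce M, Gardner JR, Turner R, Poloczek M (2019) Scalable global optimization
via local Bayesian optimization. \emph{Adv. Neural Inform. Processing Systems} 32.
\item Grill JB, Valko M, Munos R (2018) Optimistic optimization of a Brownian. \emph{Adv. Neural
Inform. Processing Systems} 31.
\item Huang B, Sellke M (2022) Tight Lipschitz hardness for optimizing mean field spin glasses.
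\emph{Proc. 63rd IEEE Sympos. Foundations Comput. Sci.}
\item Hvarfner C, Hellsten EO, Nardi L (2024) Vanilla Bayesian optimization performs great in
high dimensions. arXiv:2402.02229.
\item King C (2003) Maximal $p$-norms of entanglement breaking channels. \emph{Quantum Inf.
Comput.} 3:186--190.
\item Lieb EH, Thirring WE (1976) Inequalities for the moments of the eigenvalues of the
Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. \emph{Studies in
Mathematical Physics} (Princeton University Press), 269--303.
\item Lifshits MA, Tulyakova EV (2006) Curse of dimensionality in approximation of random fields.
\emph{Probab. Math. Statist.} 26:97--112.
\item Pickands J (1969) Upcrossing probabilities for stationary Gaussian processes. \emph{Trans.
Amer. Math. Soc.} 145:51--73.
\item Plumlee M (2014) Fast prediction of deterministic functions using sparse grid experimental
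designs. \emph{J. Amer. Statist. Assoc.} 109:1581--1591.
\item Ritter K, Wasilkowski GW, Wo\'zniakowski H (1995) Multivariate integration and
approximation for random fields satisfying Sacks--Ylvisaker conditions. \emph{Ann. Appl. Probab.}
5:518--540.
\item Smolyak SA (1963) Quadrature and interpolation formulas for tensor products of certain
classes of functions. \emph{Soviet Math. Dokl.} 4:240--243.
\item Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit
setting: No regret and experimental design. \emph{Proc. 27th Internat. Conf. Machine Learn.}
\item Traub JF, Wasilkowski GW, Wo\'zniakowski H (1988) \emph{Information-Based Complexity}
(Academic Press).
\item Vershynin R (2018) \emph{High-Dimensional Probability} (Cambridge University Press).
\item Wasilkowski GW (1992) On average complexity of global optimization problems. \emph{Math.
Programming} 57:313--324.
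\item Wasilkowski GW, Wo\'zniakowski H (1995) Explicit cost bounds of algorithms for multivariate
tensor product problems. \emph{J. Complexity} 11:1--56.
\item Wu K, Kim K, Garnett R, Gardner JR (2023) The behavior and convergence of local Bayesian
optimization. \emph{Adv. Neural Inform. Processing Systems} 36.
\end{list}}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\setcounter{lemma}{0}\setcounter{proposition}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\renewcommand{\theproposition}{EC.\arabic{proposition}}

\begin{center}\Large\bf Supplemental Material\end{center}

Assumption~\ref{as:k} is in force throughout. Let $\HH_j$ be the reproducing kernel Hilbert space
of $k_j$, so that $\HH=\bigotimes_j\HH_j$ is that of $k$. Put $\phi_j(t)=k_j(t,\cdot)$ and
$\phi(\x)=\bigotimes_j\phi_j(x_j)$. These are unit vectors, and by \eqref{eq:basic},
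\[
\E[(\Y(\x)-\Y(\x'))^2]=\|\phi(\x)-\phi(\x')\|^2\le2\Delta(\x,\x').
\]
Each linear observation has a representer in $\HH$. If $P$ is the orthogonal projection onto the
span of the representers, then $1-\MSE[\Yh(\x)]=\|P\phi(\x)\|^2$.

\section{The Cardinality of Sparse Grids}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
For an integer $t\ge1$, we have $\sum_{i=0}^t\binom{i+d-1}{d-1}=\binom{d+t}t$, and hence
\begin{equation}\label{eq:N}
\max\Bigl\{2^t,\binom{d+t}t\Bigr\}\le N_{t+1}\le2^t\binom{d+t}t.
\end{equation}
Since $(1+d/t)^t\le\binom{d+t}t\le e^t(1+d/t)^t$, it follows that $\log N_{t+1}\asymp L(t)$ with
absolute constants. For $K\ge1$ and $y>0$,
\[
\log(2+y)\le\log K+\log(2+y/K)\le(1+\log_2K)\log(2+y/K).
\]
Therefore $K/(1+\log_2K)\le L(Kt)/L(t)\le K$. Part (i) now follows from
$N_{\tau(n)}\le n<N_{\tau(n)+1}$. If $n'\ge n\ge2d+1$ and $K=\tau(n')/\tau(n)$, then part (i)
gives
\[
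\frac{cK}{1+\log_2K}\le\frac{\log n'}{\log n}\le CK,
\]
which implies part (ii).
\end{proof}

\section{A Moment Inequality for the Explained Variance}

For a positive semidefinite operator $A$, write $\|A\|_p=(\tr A^p)^{1/p}$. For a unit vector $u$,
let $uu^*$ be the orthogonal projection onto its span. We begin with one coordinate.

\begin{lemma}\label{lem:1d}
Let $r\ge16$ and $s=\frac12\log_2r$. If $A$ is positive semidefinite on $\HH_j$ and $\|A\|_s=1$,
then
\[
\int_0^1\langle A\phi_j(t),\phi_j(t)\rangle^r\,dt\le C(\theta r)^{-1/\alpha}.
\]
\end{lemma}

\begin{proof}
Let $a_1\ge a_2$ be the two largest eigenvalues of $A$. If $a_2\ge1/2$, then
$a_1^s\le1-2^{-s}=1-r^{-1/2}$. The integrand is then at most
$a_1^r\le\exp(-\sqrt r/s)\le Cr^{-1/\alpha}$, which suffices because $\theta\le1/c_0$.

Suppose that $a_2<1/2$. Let $u$ be a unit eigenvector for $a_1\le1$, and put
$\delta(t)=(1-\langle u,\phi_j(t)\rangle^2)^{1/2}$. Then
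$\langle A\phi_j(t),\phi_j(t)\rangle\le1-\delta(t)^2/2$. For unit vectors $u$ and $u'$, the
quantity $(1-\langle u,u'\rangle^2)^{1/2}$ is the operator norm of $uu^*-u'u'^*$, so it obeys the
triangle inequality. If $t_0$ minimizes $\delta$, then
\[
c_0\theta|t-t_0|^\alpha\le1-k_j(t,t_0)^2\le(\delta(t)+\delta(t_0))^2\le4\delta(t)^2.
\]
The integral is thus at most
$\int_{\mathbb R}\exp(-c_0\theta r|t|^\alpha/8)\,dt=C(\theta r)^{-1/\alpha}$.
\end{proof}

The next lemma and its proof are adapted from King (2003). We use the inequality of Lieb and
Thirring (1976): $\tr(B^{1/2}AB^{1/2})^p\le\tr(A^pB^p)$ for positive semidefinite matrices $A,B$
and $p\ge1$.

\begin{lemma}\label{lem:king}
Let $u_1,\dots,u_m$ be unit vectors in a Hilbert space, and let $G_1,\dots,G_m$ be positive
semidefinite trace class operators on another. Then, for $p\ge1$,
\[
\Bigl\|\sum_iu_iu_i^*\otimes G_i\Bigr\|_p\le\Bigl\|\sum_i\|G_i\|_p\,u_iu_i^*\Bigr\|_p.
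\]
\end{lemma}

\begin{proof}
By approximation, we may assume that both spaces are finite-dimensional and that
$g_i=\|G_i\|_p>0$. Let $U$ be the matrix with columns $\sqrt{g_i}\,u_i$, let $F=U\otimes I$, and
let $B$ be block diagonal with blocks $G_i/g_i$. The operator on the left is $FBF^*$, which has
the same nonzero eigenvalues as $B^{1/2}F^*FB^{1/2}$. Hence,
\[
\tr(FBF^*)^p\le\tr\bigl((F^*F)^pB^p\bigr)
=\sum_i\bigl((U^*U)^p\bigr)_{ii}\tr(G_i/g_i)^p=\tr(UU^*)^p.
\]
Finally, $UU^*=\sum_ig_iu_iu_i^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $s=\frac12\log_2r\ge2$, $p=s/(s-1)$, and $q=r/(r-1)$. Let $\kappa^r$ be the bound in
Lemma~\ref{lem:1d}. We claim that, for every continuous $\mu\ge0$ on $[0,1]^d$, the operator
$R_\mu=\int\mu(\x)\phi(\x)\phi(\x)^*\,d\x$ satisfies
\begin{equation}\label{eq:dual}
\|R_\mu\|_p\le\kappa^d\|\mu\|_{L^q}.
\end{equation}
For a single coordinate, $\|R_\mu\|_p$ is the supremum of
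$\tr(AR_\mu)=\int\mu\,\langle A\phi_j,\phi_j\rangle$ over positive semidefinite $A$ with
$\|A\|_s=1$. The claim then follows from H\"older's inequality and Lemma~\ref{lem:1d}.

For the induction step, write $R_\mu=\int_0^1\phi_1(t)\phi_1(t)^*\otimes G(t)\,dt$, where $G(t)$
is the operator formed from $\mu(t,\cdot)$ in the remaining coordinates. The integrand is
continuous in trace norm, so Lemma~\ref{lem:king} passes from Riemann sums to the integral. With
$g(t)=\|G(t)\|_p$, we obtain
\[
\|R_\mu\|_p\le\Bigl\|\int_0^1g(t)\phi_1(t)\phi_1(t)^*\,dt\Bigr\|_p\le\kappa\|g\|_{L^q}.
\]
The induction hypothesis gives $g(t)\le\kappa^{d-1}\|\mu(t,\cdot)\|_{L^q}$, and \eqref{eq:dual}
follows.

Now $v(\x)=\langle P\phi(\x),\phi(\x)\rangle$ for a projection $P$ of rank at most $n$. Taking
$\mu=v^{r-1}$ yields
\[
\|v\|_{L^r}^r=\tr(PR_\mu)\le\|P\|_s\|R_\mu\|_p\le n^{1/s}\kappa^d\|v\|_{L^r}^{r-1}.
\]
Thus $\|v\|_{L^r}^r\le\kappa^{rd}n^{r/s}$, which is \eqref{eq:moment}.

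To prove \eqref{eq:volume}, let $b=\tau(n)+\log(1/\eta)$. If $b>d/16$, the claim holds because
every set has size at most $\theta d\le16b/c_0$. Otherwise, take $r=d/b$. By
Lemma~\ref{lem:level}, $\log n\le CL(b)\le Cb\log r$, and so $n^{2r/\log_2r}\le e^{Cd}$. Also,
$\eta^{-r}\le e^d$. Markov's inequality gives
$|\{v\ge\eta\}|\le(Cb/(\theta d))^{d/\alpha}$, as required.
\end{proof}

\section{Prediction Error on a Shrunken Sparse Grid}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
Fix $\x\in Q$. Stochastic kriging has the smallest MSE among all predictors, so it suffices to
exhibit one linear predictor with the stated error. We use Smolyak's construction, with all
corrections made orthogonal to the center.

Let $w$ be the side length of $Q$. Bisect the $j$th side repeatedly, each time keeping a half
that contains $x_j$, and let $z_{j,l}$ be the midpoint of the interval after $l\ge0$ bisections.
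Then $z_{j,l}$ belongs to the scaled copy of $\mathcal X_{l+1}$, and $z_{j,l}\to x_j$. Let $\Pi_j$
be the projection onto the orthogonal complement of $\phi_j(z_{j,0})$, and set
\[
\psi_{j,0}=k_j(x_j,z_{j,0})\phi_j(z_{j,0}),\qquad
\psi_{j,l}=\Pi_j\bigl(\phi_j(z_{j,l})-\phi_j(z_{j,l-1})\bigr),\quad l\ge1.
\]
Then $\|\psi_{j,0}\|\le1$, $\|\psi_{j,l}\|^2\le2\theta w^\alpha2^{-\alpha l}$ for $l\ge1$, and
$\sum_{l\ge0}\psi_{j,l}=\phi_j(x_j)$. With $\psi_{\bl}=\bigotimes_j\psi_{j,l_j}$ and
$|\bl|=\sum_jl_j$, we obtain the absolutely convergent expansion
$\phi(\x)=\sum_{\bl\ge\bm0}\psi_{\bl}$.

For $l\ge1$, the vector $\psi_{j,l}$ is a combination of $\phi_j(z_{j,l})$, $\phi_j(z_{j,l-1})$,
and $\phi_j(z_{j,0})$ with coefficients in $[-1,1]$. Hence
$\sum_{|\bl|<\tau}\psi_{\bl}=\sum_i\omega_i\phi(\x_i)$, where the $\x_i$ are the points of the SG
of level $\tau$ in $Q$, and by \eqref{eq:N},
\[
\sum_i|\omega_i|\le3^{\tau-1}\binom{d+\tau-1}{\tau-1}\le N_\tau^3.
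\]
Apply the weights $\omega_i$ to the sample means at these points. The noise contributes at most
$dN_\tau^6/N_\tau^8\le1/N_\tau\le2^{-\alpha\tau/4}$ to the MSE.

The rest of the MSE is $\|\sum_{|\bl|\ge\tau}\psi_{\bl}\|^2$. Terms whose indices have different
supports $\{j:l_j\ge1\}$ are orthogonal. Using the triangle inequality within each support $J$,
we get
\begin{align*}
\Bigl\|\sum_{|\bl|\ge\tau}\psi_{\bl}\Bigr\|^2
&\le\sum_{J\subseteq\{1,\dots,d\}}
\Bigl(\sum_{\operatorname{supp}\bl=J}2^{\alpha(|\bl|-\tau)/4}\|\psi_{\bl}\|\Bigr)^2\\
&\le2^{-\alpha\tau/2}\prod_{j=1}^d
\Bigl[1+\Bigl(\sum_{l\ge1}2^{\alpha l/4}\|\psi_{j,l}\|\Bigr)^2\Bigr]
\le2^{-\alpha\tau/2}e^{Ca(Q)}.
\end{align*}
This is at most $2^{-\alpha\tau/4}$ if $a(Q)\le c_1\tau$ and $c_1$ is small enough.
\end{proof}

\section{The Maximum of the Surface on a Cube}

We first record a property of $\Psi$. For each $A>0$ there is $A'\ge1$, depending only on $A$ and
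$\alpha$, such that
\begin{equation}\label{eq:psi}
\Psi(b)+A\sqrt{d/\log b}\le\Psi(A'b)\ \ (b\ge2),\qquad
\Psi(b)-A\sqrt{d/\log b}\ge\Psi(b/A')\ \ (b\ge2A').
\end{equation}
The first inequality follows by squaring, because $\Psi(b)^2\le(4d/\alpha)\log b$ and
$\Psi(A'b)^2\ge\Psi(b)^2+(2d/\alpha)\log A'$. The second follows by applying the first at $b/A'$.

\begin{lemma}\label{lem:chain}
Let $\xi$ be a continuous process on a cube $Q$, and let $\eta>0$. Suppose that
\[
\E e^{\lambda\xi(\x)}\le e^{\lambda^2\eta/2}\quad\text{and}\quad
\E e^{\lambda(\xi(\x)-\xi(\x'))}\le e^{\lambda^2\Delta(\x,\x')}
\]
for all real $\lambda$ and all $\x,\x'\in Q$. Put $D=\sqrt{d\eta\log(2+a(Q)/\eta)}$. Then
$\E\max_Q|\xi|\le CD$, and
\[
\pr\Bigl(\max_Q|\xi|>CD+y\Bigr)\le Ce^{-cy^2/\eta},\qquad y\ge0.
\]
\end{lemma}

\begin{proof}
The increments of $\xi$ are sub-Gaussian for the metric $\min(\sqrt{2\Delta},2\sqrt\eta)$. In this
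metric $Q$ has diameter at most $2\sqrt\eta$, and its covering numbers satisfy
$\mathcal N(\epsilon)\le(1+(2a(Q)/\epsilon^2)^{1/\alpha})^d$. Therefore
$\int_0^{2\sqrt\eta}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le CD$. Dudley's inequality
(Vershynin 2018, Theorem~8.1.6) states that, with probability at least $1-2e^{-u^2}$, the
oscillation of $\xi$ is at most an absolute constant times the sum of this integral and $u$ times
the diameter. Adding the sub-Gaussian bound for $\xi$ at one point gives the tail estimate, and
integrating it gives the mean.
\end{proof}

We also use Gaussian concentration (Boucheron et al.\ 2013, Theorems~5.5 and~5.8). If $G$ is a
continuous centered GP on a cube with variances at most one and $S=\max G$, then
$\E e^{\lambda(S-\E S)}\le e^{\lambda^2/2}$ and $\pr(S\ge\E S+y)\le e^{-y^2/2}$ for $y\ge0$.
Suppose in addition that the increments of $G$ have variance at most $2\Delta$ and that the cube
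$Q$ has size at most $\eta$. Lemma~\ref{lem:chain}, applied to $G-G(\x_0)$ with $\x_0\in Q$, gives
$\E S\le C\sqrt{d\eta}$. Hence,
\begin{equation}\label{eq:cell}
\E\exp\Bigl(\lambda\max_QG\Bigr)\le\exp\bigl(\lambda^2/2+C\lambda\sqrt{d\eta}\bigr),
\qquad\lambda\ge0.
\end{equation}

\begin{proposition}\label{prop:max}
If $Q$ is a cube of size $a\ge1$, then $\Psi(ca)\le\E\max_Q\Y\le\Psi(Ca)$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $b=\max(a,3)$. Divide $Q$ into at most $N=(4b\log b)^{d/\alpha}$ cubes of
size at most $1/\log b$. Sum \eqref{eq:cell} over these cubes with $\lambda=\sqrt{2\log N}$.
Jensen's inequality gives $\E\max_Q\Y\le\sqrt{2\log N}+C\sqrt{d/\log b}$, and \eqref{eq:psi}
applies.

\emph{Lower bound.} We use the second moment method. Let $\x$ and $\x'$ be independent uniform
points of $Q$, let $w$ be the side length of $Q$, and put $W=c_0\Delta(\x,\x')$. For $y>0$,
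\begin{equation}\label{eq:pair}
\pr(W\le y)\le e^d\E e^{-dW/y}
\le e^d\Bigl(\frac1w\int_{\mathbb R}e^{-c_0\theta d|t|^\alpha/y}\,dt\Bigr)^d
\le\Bigl(\frac y{c_2a}\Bigr)^{d/\alpha},
\end{equation}
for a constant $c_2\in(0,1]$. Now let $b=c_2a$. We may assume that $b$ exceeds any given constant,
since otherwise $\Psi(ca)=0$ for small $c$. Set $\Lambda=\log(b\log b)-1\ge\log b$. We claim that
\begin{equation}\label{eq:elem}
\frac{2\Lambda}{1+e^y}\le\max\{\log(b/y),0\}+\frac1{\log b},\qquad y>0.
\end{equation}
For $y\le1$, the left side is at most $\Lambda(1-y/3)$, and the claim follows from
$\log z\le1+z/3$ with $z=y\log b$. For $1\le y\le\log b$, the left side is at most
$0.54\Lambda\le\log b-\log\log b$. For $y\ge\log b$, it is at most $2\Lambda/b\le1/\log b$.

Let $u=\sqrt{(2d/\alpha)(\Lambda-1)}$, and let $Z$ be the fraction of the volume of $Q$ on which
$\Y\ge u$. Then $\E Z\ge cu^{-1}e^{-u^2/2}$. Two standard normal variables with correlation
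$\rho\ge0$ both exceed $u$ with probability at most $e^{-u^2/(1+\rho)}$, as one sees by
considering their sum. Since $k(\x,\x')\le e^{-W}$,
\[
\E Z^2\le e^{-u^2}\E\exp\Bigl(\frac{u^2}{1+e^W}\Bigr).
\]
Put $U=\min\{1,(W/b)^{d/\alpha}\}$. By \eqref{eq:pair}, $\pr(U\le t)\le t$ for $t\in[0,1]$. By
\eqref{eq:elem}, the last expectation is at most
\[
e^{d/(\alpha\log b)}\E\bigl[U^{-(1-1/\Lambda)}\bigr]\le\Lambda e^{d/(\alpha\log b)}.
\]
Consequently,
\[
\pr\Bigl(\max_Q\Y\ge u\Bigr)\ge\frac{(\E Z)^2}{\E Z^2}
\ge\frac c{u^2\Lambda}e^{-d/(\alpha\log b)}\ge e^{-Cd/\log b}.
\]
The last step holds because $b\le d/c_0$, so that $\log(u^2\Lambda/c)\le C\log d\le Cd/\log b$.
Gaussian concentration now gives $\E\max_Q\Y\ge u-C\sqrt{d/\log b}$. Since $u\ge\Psi(b/e^2)$, we
conclude by \eqref{eq:psi}.
\end{proof}

\section{Analysis of Optimization Algorithms}

The bounds on $M$ in Theorem~\ref{thm:main} are the case $Q=[0,1]^d$ of
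Proposition~\ref{prop:max}. The inequality $V_n^{\SG}\le V_n$ was noted in
Section~\ref{sec:model}. We prove the other two inequalities in turn.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

Let $t$ and $Q$ be as in Algorithm~\ref{alg:sg}, and put $a=a(Q)$. Conditioning on the data gives
$V_n^{\SG}=\E\max_Q\Yh\ge0$. We may therefore assume that $b=\min(\tau(n),\theta d)$ exceeds any
given constant. Since $n<N_{t+1}^9$, Lemma~\ref{lem:level}(ii) gives $\tau(n)\le Ct$. Thus
$cb\le a\le t$, and in particular $t\ge2$.

The residual $\Y-\Yh$ is a centered GP whose increments have variance at most $2\Delta$. By
Theorem~\ref{thm:sg}, its variance on $Q$ is at most $2^{1-\alpha t/4}$. Lemma~\ref{lem:chain}
yields
\[
\E\max_Q|\Y-\Yh|\le C\sqrt{d\,t\,2^{-\alpha t/4}}\le C\sqrt{d/\log a}.
\]
By Proposition~\ref{prop:max} and \eqref{eq:psi},
$V_n^{\SG}\ge\E\max_Q\Y-\E\max_Q|\Y-\Yh|\ge\Psi(cb)$.\qed

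\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

Since $V_n\le M\le\Psi(C\theta d)$, it suffices to show that $V_n\le\Psi(Cb)$, where now
$b=\max(\tau(n),3)$.

Fix an algorithm. Let $\F_t$ be generated by its internal randomness and its first $t$
observations, and let $P_t$ be the projection onto the span of the first $t$ representers.
Adaptively chosen observations give the same Gaussian posterior as the realized functionals would
give if fixed in advance (Traub et al.\ 1988, Chapter~6). This follows by conditioning on one
observation at a time. Thus, given $\F_t$, the process $\Y$ is Gaussian with covariance
$\langle(I-P_t)\phi(\x),\phi(\x')\rangle$ and mean
\begin{equation}\label{eq:mart}
m_t(\x)=\sum_{s\le t}Z_s\langle e_s,\phi(\x)\rangle.
\end{equation}
Here $e_1,e_2,\dots$ are obtained from the representers by the Gram--Schmidt process, with $e_s=0$
for a redundant observation. The vector $e_s$ is $\F_{s-1}$-measurable, and when it is nonzero,
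$Z_s$ is standard normal given $\F_{s-1}$. The function $v_t(\x)=\|P_t\phi(\x)\|^2$ is
nondecreasing in $t$ and is $\F_{t-1}$-measurable. As
$\E[\Y(\widehat\x)]=\E[m_n(\widehat\x)]$, we must bound $\E\max m_n$.

\smallskip\noindent\emph{Step 1: Few cubes reach each threshold.}
Let $\eta_i=4^{-i}/\log b$ for $i\ge0$. Since $\theta d\ge1\ge\eta_0$, we can divide $[0,1]^d$
into congruent cubes whose size lies in $[\eta_0/4,\eta_0]$. Below, $Q$ ranges over these cubes.

Suppose that $v_n(\x)>\eta_i$ for some $\x\in Q$. Choose a subcube of $Q$ of size $\eta_i/8$ that
contains $\x$. Every $\x'$ in it satisfies $\|\phi(\x)-\phi(\x')\|\le\sqrt{\eta_i}/2$, and hence
$v_n(\x')\ge\eta_i/4$. Apply \eqref{eq:volume} to the realized observations and compare volumes.
For every outcome,
\begin{equation}\label{eq:count}
\#\Bigl\{Q:\max_Qv_n>\eta_i\Bigr\}
\le\Bigl(\frac{C(b+\log(4/\eta_i))}{\eta_i}\Bigr)^{d/\alpha}\le8^{id/\alpha}N,
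\end{equation}
where $N=(C_1b\log b)^{d/\alpha}$ for a constant $C_1\ge1$.

\smallskip\noindent\emph{Step 2: The predictor is small before the largest threshold is reached.}
For each $Q$, let $T_i=T_i(Q)$ be the least $t\in\{0,\dots,n-1\}$ with $\max_Qv_{t+1}>\eta_i$, and
let $T_i=n$ if there is none. These are stopping times, because $v_{t+1}$ is $\F_t$-measurable.
They satisfy
\[
T_0\ge T_1\ge\cdots,\qquad\max_Qv_{T_i}\le\eta_i,\qquad
\{T_i<n\}=\Bigl\{\max_Qv_n>\eta_i\Bigr\}.
\]
For $i\ge1$, set $\xi_i=m_{T_{i-1}}-m_{T_i}$, and define $S_Q=\sum_{i\ge1}\max_Q|\xi_i|$. For each
outcome, $\max_Qv_t$ takes finitely many values. So for all large $i$, both $v_{T_i}$ and
$m_{T_i}$ vanish on $Q$. It follows that $\max_Q|m_{T_0}|\le S_Q$. Also, $S_Q$ is
$\F_{T_0}$-measurable.

Fix $f\in\HH$. The sum $\sum_{T_i<s\le T_{i-1}}Z_s\langle e_s,f\rangle$ has predictable
coefficients, whose squares add up to at most $\|P_{T_{i-1}}f\|^2$. This is at most $\eta_{i-1}$
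if $f=\phi(\x)$ with $\x\in Q$, and at most $2\Delta(\x,\x')$ if $f=\phi(\x)-\phi(\x')$. The
exponential martingale shows that, given $\F_{T_i}$, the process $\xi_i$ satisfies the hypotheses
of Lemma~\ref{lem:chain} with $\eta=\eta_{i-1}=4\eta_i$. Moreover, $a(Q)/\eta\le4^{i-1}$, and
$\xi_i=0$ unless $T_i<n$. Summing over $Q$ and using \eqref{eq:count}, we obtain
\[
\sum_Q\pr\Bigl(\max_Q|\xi_i|>C\sqrt{di\eta_i}+y\Bigr)\le C\,8^{id/\alpha}Ne^{-cy^2/\eta_i},
\qquad y\ge0.
\]
Take $y=C'\sqrt{di\eta_i}+2^{-i/2}z/3$ with $z\ge0$. For a large enough constant $C'$, the right
side is at most $2^{-i}Ne^{-cz^2/\eta_0}$. Note that $\sum_{i\ge1}\sqrt{i\eta_i}\le C\sqrt{\eta_0}$
and $\sum_{i\ge1}2^{-i/2}<3$. A union bound over $i$ gives, with $s_0=C\sqrt{d\eta_0}$,
\begin{equation}\label{eq:early}
\sum_Q\pr(S_Q>s_0+z)\le Ne^{-cz^2/\eta_0},\qquad z\ge0.
\end{equation}

\smallskip\noindent\emph{Step 3: The remaining randomness.}
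Let $\lambda=\sqrt{2\log N}$. Then $\lambda\asymp\sqrt{d/\eta_0}$, so $\lambda s_0\le Cd$ and
$\lambda^2\eta_0\le Cd$. Define the event $E_Q=\{T_0<n\}\cup\{S_Q>s_0\}$, which belongs to
$\F_{T_0}$. Outside $E_Q$ we have $\max_Qm_n\le s_0$. By \eqref{eq:count} with $i=0$ and by
\eqref{eq:early},
\begin{equation}\label{eq:weights}
\sum_Q\E\bigl[\mathbf1_{E_Q}e^{\lambda S_Q}\bigr]
\le Ne^{\lambda s_0}\Bigl(2+\int_0^\infty\lambda e^{\lambda z-cz^2/\eta_0}\,dz\Bigr)
\le Ne^{Cd}.
\end{equation}
Given $\F_{T_0}$, the process $G=\Y-m_{T_0}$ is centered Gaussian. Its variances are at most one,
and its increments have variance at most $2\Delta$. Since $m_n-m_{T_0}=\E[G\mid\F_n]$, Jensen's
inequality and \eqref{eq:cell} give
\[
\E\Bigl[\exp\Bigl(\lambda\max_Q(m_n-m_{T_0})\Bigr)\Bigm|\F_{T_0}\Bigr]
\le\E\Bigl[\exp\Bigl(\lambda\max_QG\Bigr)\Bigm|\F_{T_0}\Bigr]\le e^{\lambda^2/2+Cd}.
\]
Combining this with \eqref{eq:weights} and $N=e^{\lambda^2/2}$, we find that
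\begin{equation}\label{eq:mgf}
\E e^{\lambda\max m_n}
\le e^{\lambda s_0}+\sum_Q\E\Bigl[\mathbf1_{E_Q}e^{\lambda S_Q}
\exp\Bigl(\lambda\max_Q(m_n-m_{T_0})\Bigr)\Bigr]\le e^{\lambda^2+Cd}.
\end{equation}
By Jensen's inequality and \eqref{eq:psi},
\[
\E\max m_n\le\lambda+Cd/\lambda\le\Psi(C_1b)+C\sqrt{d/\log b}\le\Psi(Cb).
\]
This completes the proof. Markov's inequality and \eqref{eq:mgf} also give
$\pr(\max m_n\ge\lambda+(C+1)d/\lambda)\le e^{-d}$, which proves Remark~\ref{rem:prob}.\qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
In this proof, constants may also depend on $\theta$ and $\gamma$. Let
$\tau_*=(d\log d)^{\gamma^2}/\log d$. By Theorem~\ref{thm:main},
\[
\frac{\alpha(\gamma M)^2}{2d}=\gamma^2\log(d\log d)+\mathcal O(1)
=\log(\tau_*\log\tau_*)+\mathcal O(1).
\]
Hence $\Psi(c\tau_*)<\gamma M\le\Psi(C\tau_*)$ for large $d$. Note that $\tau_*\to\infty$ and
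$\tau_*=o(d)$. By Theorem~\ref{thm:main} again, $V_n<\gamma M$ whenever $\tau(n)\le c\tau_*$, and
$V_n^{\SG}\ge\gamma M$ whenever $\tau(n)\ge C\tau_*$. Lemma~\ref{lem:level}(i) shows that the
logarithm of either minimal budget is of order $L(\tau_*)\asymp\tau_*\log d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Let $c\le C$ be the constants in Theorem~\ref{thm:main}. Put $A=C/c$, and take $A'$ from
Lemma~\ref{lem:level}(ii). If $\tau(n)\le\theta d/A$, then
$\min(\tau(n^{A'}),\theta d)\ge A\tau(n)$. Hence
$V^{\SG}_{n^{A'}}\ge\Psi(C\tau(n))\ge V_n$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:small} and~\ref{prop:lhd}}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
By \eqref{eq:mart} and the Cauchy--Schwarz inequality, $\max m_n^2\le\sum_{s:e_s\ne0}Z_s^2$. Thus
$V_n\le\sqrt n$.

Let $q=n-1$, and take a cube with center $\bm z$ and side $w=(\theta q)^{-1/\alpha}\le1$. For
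$J\subseteq\{1,\dots,q\}$, let $\x_J$ be obtained from $\bm z$ by adding $w/4$ to the coordinates
in $J$. The points $\bm z,\x_{\{1\}},\dots,\x_{\{q\}}$ form a TSG in this cube. Put
$\rho_j=k_j(z_j,z_j+w/4)$ and $g_j=\Y(\x_{\{j\}})-\rho_j\Y(\bm z)$. The product form of $k$ shows
that $\Y(\bm z),g_1,\dots,g_q$ are independent, that $g_j$ has variance $1-\rho_j^2\ge c/q$, and
that
\[
\Yh(\x_J)=\Bigl(\prod_{i\in J}\rho_i\Bigr)\Y(\bm z)
+\sum_{j\in J}\Bigl(\prod_{i\in J\setminus\{j\}}\rho_i\Bigr)g_j.
\]
Each product is at least $1-4^{-\alpha}$, because $\rho_i\ge1-4^{-\alpha}/q$. Choose
$J=\{j:g_j>0\}$, which is independent of $\Y(\bm z)$. Then
$\E[\Yh(\x_J)]\ge(1-4^{-\alpha})\sum_j\E[\max(g_j,0)]\ge c\sqrt q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lhd}]
It suffices to treat exact outputs. In either design, the coordinates are independent across
dimensions, and the $j$th coordinates of two distinct design points have a joint density of at
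most $2$. By \eqref{eq:pair},
\[
\pr\bigl(c_0\Delta(\x_i,\x_{i'})\le8\log n\bigr)
\le2^d\Bigl(\frac{8\log n}{c_2\theta d}\Bigr)^{d/\alpha}\le e^{-d}\le n^{-3},\qquad i\ne i',
\]
provided that $\log n\le c\theta d$ with $c$ small. Some pair is this close with probability at
most $1/n$. By the bound $V_n\le\sqrt n$, that event contributes at most one to the expected
response.

Otherwise, the off-diagonal entries of the kernel matrix $\bm K$ are at most $n^{-8}$. Since
$\sqrt\Delta$ is a metric, each $\x$ satisfies $k(\x,\x_i)\le n^{-2}$ for all but at most one $i$.
With $\bm k(\x)=(k(\x,\x_i))_i$ and $\bm y=(\Y(\x_i))_i$, we get
\[
|\Yh(\x)|=|\bm k(\x)^\top\bm K^{-1}\bm y|
\le\frac{1+n^{-1}}{1-n^{-7}}\max_i|\Y(\x_i)|\le2\max_i|\Y(\x_i)|.
\]
Given the design, the right side has expectation at most $2\sqrt{2\log(2n)}$.
\end{proof}

\end{document}
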